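# When Do Leverage Scores Have the Shape of the Density?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Sobolev kernels, leverage scores become a decreasing function of the population density as the regularization vanishes. We ask what remains of this relation at a positive regularization, and answer for all translation invariant kernels with a positive spectral density. Up to scaling, exactly one of them never creates spurious modes: the Laplace kernel on the line. In dimension two or more, no kernel even guarantees that the center of a symmetric unimodal density has the smallest score. On the line, the kernels that do are the potential kernels of killed symmetric unimodal Lévy processes. For every kernel on the line, increasing the regularization can give birth to a mode. We complete these classifications with a sharp inequality, valid for all kernels, which limits how far the score can move in the same direction as the density.

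## 1 Introduction

The leverage score of a point measures how poorly a kernel ridge estimate is determined there. It guides subsampling in kernel methods [1, 5, 9] and serves as an outlier score [3]. In these uses it is read as an inverted picture of the data, with valleys standing for clusters and peaks for gaps.

Pauwels, Bach and Vert [15] justified this reading in a limit. They introduced the *regularized Christoffel function* $C_\lambda$, the reciprocal of the population leverage score. For kernels of Sobolev type, they proved that $C_\lambda(z)$ is asymptotically proportional to a positive power of the density $p(z)$ as the regularization parameter $\lambda$ tends to $0$. Chen and Yang [7] later gave finite sample error bounds for Matérn kernels. These results approximate values, and say nothing about the number of modes at a given $\lambda$. This leaves a question which, to our knowledge, has not been considered:

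*For which kernels is $C_\lambda$ free of modes that the density does not have?*

For linear smoothing, $p\mapsto\kappa*p$, such questions have classical answers, and the Gaussian kernel passes every test. Our main contribution is to settle them for the nonlinear map $p\mapsto C_\lambda$. The answers are different, as the table shows. Its last three rows concern the line.

| Property, at all smoothing levels | Holds for $\kappa*p$ if $\kappa$ is | Holds for $C_\lambda$ if and only if |
|---|---|---|
| An even unimodal density keeps its maximum at the origin | even and unimodal, in any dimension [2] | $d=1$ and the kernel is of unimodal Lévy type |
| Unimodality is preserved | log-concave [12] | the kernel is Laplace |
| The number of modes does not increase | a Pólya frequency function [17] | the kernel is Laplace |
| No mode is born as smoothing increases | Gaussian [18, 4, 21] | never |

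We draw three conclusions for the use of leverage scores.

(i) A gap between two regions of low score does not prove that the population has two modes, even with infinite data. For the Gaussian kernel on the line, this is so at every value of $\lambda$.

(ii) The Laplace kernel on the line is the exception. There, every peak and every valley of the associated density estimate is present in $p$.

(iii) Spurious gaps have limited depth. On the support of a uniform density on an interval, the depth is at most a factor $2$ for every kernel, and this factor is optimal.

**Organization of the paper.** Section 2 recalls the definitions and relates $C_\lambda$ to linear smoothing. Section 3 states the results, and Section 4 applies them to the Gaussian and Matérn kernels. Appendix A establishes basic properties, Appendix B contains the main proofs, and Appendix C contains two lemmas on kernels of Lévy type.

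**Notations.** The Fourier transform is $\hat f(\omega)=\int f(x)e^{-i\omega^\top x}dx$, and $B_R$ is the centered ball of radius $R$. A *density* is a bounded nonnegative function on $\mathbb R^d$, defined everywhere, with integral $1$. A function is *unimodal* if its superlevel sets are convex. The *number of modes* of $f:\mathbb R\to\mathbb R$ is the supremum of the integers $n$ for which there are points
$$x_1<y_1<x_2<\dots<y_{n-1}<x_n\quad\text{with}\quad f(y_i)<\min\big(f(x_i),f(x_{i+1})\big).\tag{1}$$
It equals $1$ exactly when $f$ is unimodal. The letter $c$ denotes positive constants that depend only on the kernel.

## 2 Regularized Christoffel function

### 2.1 Definition

Let $k(x,y)=q(x-y)$ satisfy Assumption 1 below, and set $W=1/\hat q$. The reproducing kernel Hilbert space $\mathcal H$ of $k$ consists of the continuous square integrable functions with
$$\|f\|_{\mathcal H}^2=(2\pi)^{-d}\int W|\hat f|^2<\infty.$$
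Both $\|f\|_{L^2}$ and $\|f\|_{L^\infty}$ are at most $c\|f\|_{\mathcal H}$. Following [15], the regularized Christoffel function and the leverage score of a density $p$ are
$$C_\lambda(z)=\min\Big\{\int f^2p+\lambda\|f\|_{\mathcal H}^2\;:\;f\in\mathcal H,\ f(z)=1\Big\},\qquad L_\lambda(z)=\frac1{C_\lambda(z)}.$$

It is convenient to merge $p$ and $\lambda$. A *weight* is a bounded measurable function $V\ge0$, not necessarily integrable. Let $G_V$ be the reproducing kernel of $\mathcal H$ for the inner product $\langle f,g\rangle_V=\langle f,g\rangle_{\mathcal H}+\int Vfg$, and let $\ell_V(x)=G_V(x,x)$. Then
$$L_\lambda=\lambda^{-1}\ell_{p/\lambda}.$$

### 2.2 Relation with linear smoothing

For a constant weight $t\ge0$ we have $G_t(x,y)=g_t(x-y)$, where
$$\hat g_t=\frac1{W+t}.$$
Thus $g_0=q$, and for $t>0$ the function $g_t$ is a multiple of the optimal function for Lebesgue measure computed in [15, Lemma 1].

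**Lemma 1.** *Let $V$, $V_n$ and $\phi$ be weights.*

*(a) For all $x$, $\ \|G_V(x,\cdot)\|_{\mathcal H}^2+\int V\,G_V(x,\cdot)^2=\ell_V(x)\le q(0)$.*

*(b) If the $V_n$ are uniformly bounded, $V_n\to V$ almost everywhere and $x_n\to x$, then $G_{V_n}(x_n,\cdot)\to G_V(x,\cdot)$ in $\mathcal H$.*

*(c) For $t\geq 0$, $\ (\ell_t-\ell_{t+\epsilon\phi})/\epsilon\to g_t^2*\phi$ pointwise as $\epsilon\downarrow0$.*

*(d) If the distribution $\partial_1V$ is a finite measure, then $\partial_1\ell_V$ exists, is continuous, and*
$$\partial_1\ell_V(x)=-\int G_V(x,y)^2\,\partial_1V(dy).\tag{2}$$

The proof is in Appendix A. For a uniform weight on an interval, (2) is a form of the Gohberg–Semencul formula [11].

By (c), the Christoffel function contains a whole family of linear smoothers $g_t^2$, one for each background level $t$. A shape property of $C_\lambda$ must hold for all of them at once. This is the source of the rigidity below.

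## 3 Relating the shape of leverage scores to the density

### 3.1 Assumptions

We work under the standing kernel assumption of [15], and require no decay rate or isotropy.

**Assumption 1.** The function $q\in L^1(\mathbb R^d)$ is real, even and continuous, and $\hat q$ is integrable and strictly positive.

**Definition 1.** A kernel on the line is *of unimodal Lévy type* if
$$W(\omega)=a+b\,\omega^2+\int_0^\infty(1-\cos\omega x)\,j(x)\,dx,\tag{3}$$
where $a>0$, $b\ge0$, and $j\ge0$ is nonincreasing with $\int_0^\infty\min(1,x^2)j(x)dx<\infty$.

Then $q$ is the potential density of a symmetric unimodal Lévy process killed at rate $a$ [19]. The case $j=0$ gives the *Laplace kernels* $q(x)=q(0)e^{-\theta|x|}$, $\theta>0$.

### 3.2 Main results

We begin with the weakest requirement: the center of a symmetric unimodal population should have the smallest leverage score.

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

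*(i) For every even unimodal density and every $\lambda>0$, $C_\lambda$ attains its maximum at the origin.*

*(ii) For every even unimodal density and every $\lambda>0$, $C_\lambda$ is unimodal.*

*(iii) The dimension is $d=1$ and the kernel is of unimodal Lévy type.*

*If (iii) fails, there is a counterexample to (i) for every sufficiently small $\lambda$. If moreover $q$ is radial, the counterexample can be taken radial.*

**Proof sketch.** Linearizing (i) shows that each $g_t^2$ is nonincreasing along rays, so $g_t$ cannot change sign. Letting $t\to\infty$ gives a Lévy–Khintchine formula for $W$. Hence $W$ grows at most quadratically, and $1/W$ is integrable only if $d=1$. The converse is a reflection argument.

Dropping the symmetry leaves a single kernel.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(i) For every unimodal density and every $\lambda>0$, $C_\lambda$ is unimodal.*

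*(ii) The dimension is $d=1$ and, for every density $p$ and every $\lambda>0$, $C_\lambda$ has at most as many modes as $p$.*

*(iii) The dimension is $d=1$ and the kernel is a Laplace kernel.*

*If (iii) fails, there is a counterexample to (i) for every sufficiently small $\lambda$.*

**Proof sketch.** Large values of $\lambda$ force $q$ to be log-concave, by Ibragimov's theorem. Small values force $q(0)q(x+y)\ge q(x)q(y)$, by Theorem 1. Only exponentials satisfy both. The converse follows from Theorem 5.

Silverman's test for multimodality [18] relies on the fact that a Gaussian density estimate gains no mode as its bandwidth grows. No Christoffel function has this property, including that of the Laplace kernel.

**Theorem 3.** *Let $d=1$ and let Assumption 1 hold. There exist a smooth compactly supported density and numbers $\delta>0$ and $0<\lambda_1<\lambda_2$ such that*
$$C_{\lambda_1}'>0\text{ on }[-\delta,\delta],\qquad C'_\lambda(\pm\delta)>0\text{ for all }\lambda\in[\lambda_1,\lambda_2],\qquad C'_{\lambda_2}(0)<0.$$

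Thus a local maximum appears in $(-\delta,\delta)$ without entering through the endpoints.

**Proof sketch.** Otherwise the family $g_t^2$ would follow a heat flow, as in the scale-space arguments of [4, 21]. Each $g_t$ would then be positive and smooth. But positivity of all the $g_t$ forces a singularity at the origin.

We next bound these failures. Where the density increases, the score is expected to decrease, and conversely. The left side of (4) is the average slope of the score in the wrong direction. We write $x=(x_1,x')$.

**Theorem 4.** *Let Assumption 1 hold and let $m\in\mathbb R$. Let $p$ be a density that is nondecreasing in $x_1$ on $(-\infty,m]$ and nonincreasing in $x_1$ on $[m,\infty)$, with $\int p(m,x')dx'<\infty$. For every $\lambda>0$,*
$$\int_{\mathbb R^d}\big[\operatorname{sign}(m-x_1)\,\partial_1L_\lambda(x)\big]_+\,p(x)\,dx\ \le\ \int_{\mathbb R^{d-1}}L_\lambda(m,x')\,p(m,x')\,dx'.\tag{4}$$
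*For $d=1$ the right side is $L_\lambda(m)p(m)$. In particular, if $p$ is uniform on an interval containing $x<y<z$, then*
$$L_\lambda(y)\le L_\lambda(x)+L_\lambda(z).\tag{5}$$
*For $d=1$, neither right side can be multiplied by a constant smaller than $1$ that is independent of the kernel.*

**Remark 1.** These results are consistent with the asymptotics of [15], where $p$ is fixed and $\lambda\to0$. Our counterexamples depend on $\lambda$.

### 3.3 The Laplace kernel

Let $d=1$ and $q(x)=e^{-\theta|x|}/(2\theta)$. Any other amplitude amounts to rescaling $\lambda$. If $p$ is replaced by a constant $\bar p$, the Christoffel function equals $2\sqrt{\lambda(\bar p+\theta^2\lambda)}$. The asymptotic formula of [15] therefore suggests the density estimate
$$p_\lambda=\frac{C_\lambda^2}{4\lambda}-\theta^2\lambda.$$

**Theorem 5.** *For every density $p$ and every $\lambda>0$, the function $p_\lambda$ is nonnegative, continuous and vanishes at infinity. Moreover:*

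*(i) For $t>0$, every connected component $I$ of $\{p_\lambda>t\}$ satisfies $\int_Ip\ge\int_Ip_\lambda$, and so contains a point where $p>t$. Every bounded component of $\{p_\lambda<t\}$ contains a point where $p<t$.*

*(ii) For every convex nondecreasing $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, we have $\int\Phi(p_\lambda)\le\int\Phi(p)$.*

*(iii) The missing mass is $1-\int p_\lambda=\frac\lambda4\int(C_\lambda'/C_\lambda)^2$.*

The proof is a maximum principle for the exact inversion formula
$$p=p_\lambda+\lambda\,C_\lambda^{1/2}\big(C_\lambda^{-1/2}\big)''.\tag{6}$$
Formula (6) is not new. It is the classical equation for the diagonal Green function of a Schrödinger operator [10, 13].

## 4 Illustration on Gaussian and Matérn kernels

Up to scaling, the Matérn kernel of smoothness $\nu>0$ on the line has $W=(1+\omega^2)^{\gamma}$ with $\gamma=\nu+1/2$. For $\nu<1/2$, the formula
$$u^\gamma=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-su})s^{-1-\gamma}ds$$
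gives (3), with $j$ a mixture of centered Gaussian functions. For $\nu>1/2$, and for the Gaussian kernel, $W$ grows faster than $\omega^2$, so (3) fails.

On the line, the center therefore always has the smallest score if and only if $\nu\le1/2$, and unimodality is always preserved if and only if $\nu=1/2$. For these kernels the failure is not confined to small $\lambda$.

**Proposition 1.** *Let $d=1$, and let the kernel be Gaussian, or Matérn with $\nu\ne1/2$. For every $\lambda>0$ there is a unimodal density for which $C_\lambda$ is not unimodal.*

For the Gaussian kernel, Lemma 1(c) shows that $C_\lambda$, after an affine normalization, tends to a Gaussian convolution of $p$ as $\lambda\to\infty$. This limit preserves unimodality, yet no finite $\lambda$ does.

## 5 Conclusion and future work

We have determined the translation invariant kernels for which leverage scores respect the shape of the density at all regularization levels. They exist only in dimension one, and the Laplace kernel is the only one that never creates a mode.

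Several questions remain open. We have not classified the kernels that preserve unimodality at one given $\lambda$. We do not know whether Theorem 5(ii) extends to smoother kernels. It would also be useful to have a pointwise bound like (5) for general unimodal densities, under conditions on the kernel.

## Appendix A. Additional properties

**Proof of Lemma 1.** The equality in (a) is the reproducing property. The inequality holds because $\ell_V(x)=\sup_f f(x)^2/\|f\|_V^2$ is nonincreasing in $V$.

For weights $U,V$, points $x,\tilde x$ and $f\in\mathcal H$, the reproducing property gives
$$\langle G_U(\tilde x,\cdot)-G_V(x,\cdot),f\rangle_U=f(\tilde x)-f(x)+\int(V-U)\,G_V(x,\cdot)f.$$
Take first $f=G_U(\tilde x,\cdot)-G_V(x,\cdot)$, and then $\tilde x=x$ with $f=G_U(y,\cdot)$. We obtain
$$\|G_U(\tilde x,\cdot)-G_V(x,\cdot)\|_{\mathcal H}\le\sqrt{2q(0)-2q(x-\tilde x)}+c\,\|(V-U)G_V(x,\cdot)\|_{L^2},\tag{7}$$
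$$G_U(x,y)-G_V(x,y)=\int G_V(x,u)\,(V-U)(u)\,G_U(u,y)\,du.\tag{8}$$
Part (b) follows from (7) by dominated convergence. Part (c) follows from (8) and (b).

For (d), let $e$ be the first basis vector. Translation invariance and (8), with $U=V(\cdot+he)$, give
$$\frac{\ell_V(x+he)-\ell_V(x)}h=-\int G_V(x,y)\,G_V(x+he,y+he)\,\frac{V(y+he)-V(y)}h\,dy.$$
The difference quotient of $V$ is an average of translates of the measure $\partial_1V$ by at most $|h|$. By (a) and (7), $G_V$ is bounded and uniformly continuous. Letting $h\to0$ gives (2), whose right side is continuous. ∎

**Monotonicity in $\lambda$.** Let $\mathcal C$ be the class of unimodal weights, of even unimodal weights, or of radial unimodal weights. Let (P) be either "$-\ell_V$ is unimodal" or "$\ell_V$ is minimal at the origin".

**Lemma 2.** *If (P) holds for all $V\in\mathcal C$ with $\int V=1/\lambda$, then it holds for all $V\in\mathcal C$ with $\int V\le1/\lambda$. If this is so for every $\lambda>0$, then (P) holds for all $V\in\mathcal C$.*

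**Proof.** By Lemma 1(b), (P) is preserved under bounded pointwise limits of weights. For the first claim, use $(V+\epsilon_R)1_{B_R}\in\mathcal C$, where $\epsilon_R\ge0$ is chosen to make the integral $1/\lambda$. Note that $\epsilon_R\to0$ as $R\to\infty$. For the second claim, use $V1_{B_R}$. ∎

A counterexample at one value of $\lambda$ therefore yields counterexamples, in the same class, at all smaller values. This gives the statements on small $\lambda$ in Theorems 1 and 2.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**(ii) implies (i).** If $p$ is even, so is $C_\lambda$, and an even unimodal function is maximal at the origin.

**(i) implies (iii).** Let $\phi$ be an even unimodal weight and let $t>0$. By Lemma 2, $\ell_{t+\epsilon\phi}$ is minimal at the origin. Since $\ell_t$ is constant, Lemma 1(c) gives
$$g_t^2*\phi\,(z)\le g_t^2*\phi\,(0)\qquad\text{for all }z.\tag{9}$$
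Fix a unit vector $e$ and $0<h\le r$, and put $\kappa(s)=g_t(se)^2$. Apply (9) with $z=he$ and $\phi$ the indicator of a cylinder with axis $[-re,re]$. Divide by the volume of its cross-section and let its radius tend to $0$. This gives $\int_{-r+h}^{r+h}\kappa\le\int_{-r}^r\kappa$. Since $\kappa$ is even,
$$\int_r^{r+h}\kappa\le\int_{r-h}^r\kappa.$$
The primitive of $\kappa$ is thus midpoint concave on $[0,\infty)$, so $\kappa$ is nonincreasing there. As $g_t$ is continuous and $g_t(0)>0$, it follows that $g_t$ is nonnegative and nonincreasing along rays. Lemma 3 in Appendix C now gives (iii).

Suppose that $q$ is radial and that (i) is assumed only for radial densities. Then (9) holds for $\phi(x)=\int_{\|x\|}^\infty\psi(r)r^{1-d}dr$, where $\psi\ge0$ is any smooth function with compact support in $(0,\infty)$. We have $\Delta\phi=-r^{1-d}\psi'$ with $r=\|x\|$. The condition $\Delta(g_t^2*\phi)(0)\le0$ therefore reads $\int_0^\infty\kappa\psi'\ge0$. Again $\kappa$ is nonincreasing, and (iii) follows.

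**(iii) implies (ii).** We use a two-point rearrangement argument in the style of [6]. Let $V$ be an even unimodal weight, $T>\sup V$ and $U=T-V$. By Lemma 4, $g=g_T$ is nonnegative and nonincreasing in $|x|$. Convolution with $g$ has norm at most $1/(T+a)$ on $L^2$, and $0\le U\le T$. We may thus iterate (8), which gives
$$\ell_V(x)=g(0)+\sum_{n\ge1}\int_{\mathbb R^n}g(x-y_1)U(y_1)g(y_1-y_2)\cdots U(y_n)g(y_n-x)\,dy.\tag{10}$$

Let $0\le x<z$, $m=(x+z)/2$ and $\bar y=2m-y$, so that $\bar z=x$. For $u,y>m$ define
$$\mathsf G(u,y)=\begin{pmatrix}g(u-y)&g(u-\bar y)\\ g(u-\bar y)&g(u-y)\end{pmatrix},\qquad \mathsf U(y)=\begin{pmatrix}U(y)&0\\0&U(\bar y)\end{pmatrix}.$$
Split each integral in (10) at $m$. The $n$-th terms of $\ell_V(z)$ and $\ell_V(x)$ are then the entries $M_{11}$ and $M_{22}$ of
$$M=\int_{(m,\infty)^n}\mathsf G(z,y_1)\mathsf U(y_1)\mathsf G(y_1,y_2)\cdots\mathsf U(y_n)\mathsf G(y_n,z)\,dy.$$

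For $u,y>m$ we have $|u-y|\le|u-\bar y|$ and $|\bar y|\le|y|$. Hence $g(u-y)\ge g(u-\bar y)\ge0$ and $U(y)\ge U(\bar y)\ge0$. Let $O=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, so that $O^2=I$. These inequalities show that $O\mathsf GO$ and $O\mathsf UO$ have nonnegative entries. So does $N=OMO$, and
$$M_{11}-M_{22}=N_{12}+N_{21}\ge0.$$
Thus the even function $\ell_V$ is nondecreasing on $[0,\infty)$. ∎

### B.2 Proof of Theorem 5

Put $V=p/\lambda$, $\ell=\ell_V$ and $\rho=p_\lambda/\lambda=1/(4\ell^2)-\theta^2$. We have $0<\ell_{\sup V}\le\ell\le q(0)=1/(2\theta)$, so $\rho$ is bounded, continuous and nonnegative. By (8),
$$q(0)-\ell(x)=\int G_V(x,u)V(u)q(u-x)\,du,$$
which tends to $0$ as $|x|\to\infty$. Hence $\rho$ vanishes at infinity.

Here $\|f\|_{\mathcal H}^2=\int f'^2+\theta^2f^2$, so $G_V$ is the Green function of $-d^2/dx^2+\theta^2+V$. Therefore $\ell=u_-u_+$, where $u_\pm$ solve $u''=(\theta^2+V)u$ and $u_-'u_+-u_-u_+'=1$. These solutions have locally Lipschitz derivatives, and
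$$\ell'^2-1=4\ell\,u_-'u_+',\qquad \ell''=2(\theta^2+V)\ell+2u_-'u_+'.$$
Eliminating $u_-'u_+'$ gives $2\ell\ell''-\ell'^2+1=4(\theta^2+V)\ell^2$. For $w=\sqrt\ell$, this reads
$$w''=(V-\rho)\,w\quad\text{almost everywhere},$$
which is (6). On any bounded interval we deduce
$$\int_\alpha^\beta(V-\rho)=\Big[\frac{w'}w\Big]_\alpha^\beta+\int_\alpha^\beta\Big(\frac{w'}w\Big)^2,\qquad\int_\alpha^\beta(V-\rho)\,w=\big[w'\big]_\alpha^\beta.\tag{11}$$

Note that $w$ is a decreasing function of $\rho$. For $t>0$, a component $(\alpha,\beta)$ of $\{\rho>t\}$ is bounded and satisfies $w'(\alpha)\le0\le w'(\beta)$. The first identity in (11) gives $\int_\alpha^\beta(V-\rho)\ge0$. On a bounded component of $\{\rho<t\}$ the signs of $w'$ are reversed, and the second identity shows that $V\le\rho<t$ somewhere in it. This proves (i).

Summing over the components of $\{p_\lambda>t\}$ gives $\int(p_\lambda-t)_+\le\int(p-t)_+$ for $t>0$. The case $t=0$ follows by monotone convergence. Every $\Phi$ in (ii) is a positive mixture of the functions $(\cdot-t)_+$ with $t\ge0$, which proves (ii).

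Finally, $w$ has a limit at infinity and $w''$ is bounded, so $w'\to0$ at infinity. Letting $(\alpha,\beta)$ increase to $\mathbb R$ in (11) proves (iii). ∎

### B.3 Proof of Theorem 2

Clearly (ii) implies (i).

**(iii) implies (ii).** The functions $C_\lambda$ and $p_\lambda$ have the same number of modes. Take points as in (1) for $f=p_\lambda$, with $n\ge2$. Let $I_i$ be the component of $\{p_\lambda>p_\lambda(x_i)-\epsilon\}$ containing $x_i$. Let $J_i$ be the component of $\{p_\lambda<p_\lambda(y_i)+\epsilon\}$ containing $y_i$. Choose $\epsilon>0$ so small that, for all $i$,
$$p_\lambda(y_i)+\epsilon<\min\big(p_\lambda(x_i),p_\lambda(x_{i+1})\big)-\epsilon.$$
The intervals are then bounded and ordered as $I_1<J_1<I_2<\dots<I_n$. Theorem 5(i) provides a point of $I_i$ where $p>p_\lambda(x_i)-\epsilon$ and a point of $J_i$ where $p<p_\lambda(y_i)+\epsilon$. These points satisfy (1) for $f=p$.

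**(i) implies (iii).** By Theorem 1, $d=1$ and the kernel is of unimodal Lévy type. It remains to prove the following.

**Claim.** *A kernel of unimodal Lévy type that preserves unimodality for one value of $\lambda$ is a Laplace kernel.*

Let $\phi$ be a unimodal density. By Lemma 2, $-\ell_{\epsilon\phi}$ is unimodal for small $\epsilon$. By Lemma 1(c) with $t=0$, so is $q^2*\phi$. Every unimodal law is a weak limit of laws with bounded unimodal densities, and weak limits of unimodal laws are unimodal [8, Chapter 1]. The law with density proportional to $q^2$ therefore has a unimodal convolution with every unimodal law.

Ibragimov's theorem [12] states that a nondegenerate law with this property has a log-concave density. By Lemma 4, $q>0$. Thus $\varphi=\log(q/q(0))$ is concave with $\varphi(0)=0$, and hence subadditive on $[0,\infty)$. By Lemma 4 it is also superadditive. So $\varphi$ is linear on $[0,\infty)$, and its slope is negative because $q$ is integrable. ∎

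### B.4 Proof of Theorem 3

Let $K_t=(2\pi)^{-1}\hat g_t*\hat g_t$ be the Fourier transform of $g_t^2$. It is even and strictly positive. Since $\partial_t\hat g_t=-\hat g_t^2$, the function $a_t(\xi)=\partial_t\log K_t(\xi)$ exists and is jointly continuous.

**Step 1.** We show that there are $t_0>0$ and finitely many $\xi_j>0$ and $b_j\in\mathbb R$ with
$$\sum_j b_j=0,\qquad\sum_j b_j\xi_j^2<0,\qquad\sum_j b_j\,a_{t_0}(\xi_j)>0.\tag{12}$$
If $1$, $\xi^2$ and $a_t$ are linearly independent on $(0,\infty)$ for some $t$, the three sums can be prescribed freely. Otherwise $a_t(\xi)=\alpha(t)+\beta(t)\xi^2$ for all $t$, with $\alpha$ and $\beta$ continuous. If $\beta(t_0)<0$ for some $t_0$, the first two conditions in (12) imply the third.

It remains to exclude the case where $\beta\ge0$ everywhere. For $s<t$ we would then have
$$K_s(\xi)=K_t(\xi)\exp\Big(-\int_s^t\alpha-\xi^2\int_s^t\beta\Big).\tag{13}$$

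Suppose first that $\beta$ vanishes on some $[s,\infty)$. Then $g_t^2=\exp(\int_s^t\alpha)\,g_s^2$ for $t\geq s$. By continuity in $t$, $g_t$ is a positive multiple of $g_s$. So $(W+s)/(W+t)$ is constant in $\omega$, which is impossible for $t>s$ because $W$ is not constant.

Suppose instead that for every $s>0$ there is $t>s$ with $\int_s^t\beta>0$. By (13), $g_s^2$ is the convolution of $g_t^2$ with a Gaussian function, so it is smooth and positive. Hence every $g_s$ is smooth and positive. Lemma 3 gives $W\le c(1+\omega^2)$, and so $\int\omega^2\hat g_s=\infty$. But Fatou's lemma gives
$$\frac1{2\pi}\int\omega^2\hat g_s\le\lim_{h\to0}\frac{2\,(g_s(0)-g_s(h))}{h^2}=-g_s''(0)<\infty.$$
This contradiction proves (12).

**Step 2.** Define
$$\phi(x)=\sum_j\frac{b_j\sin\xi_jx}{\xi_jK_{t_0}(\xi_j)},\qquad F(t,x)=g_t^2*\phi'(x)=\sum_jb_j\frac{K_t(\xi_j)}{K_{t_0}(\xi_j)}\cos\xi_jx.$$
By (12), at $(t_0,0)$ we have $F=\partial_xF=0$, $\partial_x^2F>0$ and $\partial_tF>0$. Choose $\delta$ small, and then $t_2<t_0<t_1$ close to $t_0$. We get
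$$F(t_1,\cdot)>0\text{ on }[-\delta,\delta],\qquad F(t,\pm\delta)>0\text{ for }t\in[t_2,t_1],\qquad F(t_2,0)<0.\tag{14}$$

Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ near $0$. Set $v_\epsilon(x)=(1+\epsilon\phi(x))\chi(\epsilon^2x)$, which is nonnegative for small $\epsilon$. As $\epsilon\to0$, we have $v_\epsilon\to1$ and $v_\epsilon'/\epsilon\to\phi'$, boundedly and pointwise. By (2), and by Lemma 1(b) applied along convergent sequences of $(t,x)$,
$$-\frac{\ell'_{tv_\epsilon}(x)}{\epsilon t}=\int G_{tv_\epsilon}(x,y)^2\,\frac{v_\epsilon'(y)}\epsilon\,dy\ \longrightarrow\ F(t,x)$$
uniformly on $[t_2,t_1]\times[-\delta,\delta]$. For small $\epsilon$, the function $-\ell'_{tv_\epsilon}$ therefore has the signs in (14). Take $Z=\int v_\epsilon$, $p=v_\epsilon/Z$ and $\lambda_i=1/(t_iZ)$. ∎

### B.5 Proof of Theorem 4

Let $V=p/\lambda$ and $\ell=\ell_V$. For almost every $x'$, the function $V(\cdot,x')$ rises from $0$ to $V(m,x')$ and returns to $0$. Hence $\partial_1V=\mu_--\mu_+$, where $\mu_-$ and $\mu_+$ are finite positive measures carried by $\{x_1\le m\}$ and $\{x_1\ge m\}$. Each has mass $V(m,x')$ on the line indexed by $x'$. By (2), $\partial_1\ell=A-B$, where
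$$A(x)=\int G_V(x,y)^2\mu_+(dy),\qquad B(x)=\int G_V(x,y)^2\mu_-(dy)$$
are bounded and nonnegative.

Use Lemma 1(a), and then write $\ell(y)=\ell(m,y')+\int_m^{y_1}\partial_1\ell$ and apply Fubini's theorem:
$$\int VA\ \le\ \int\ell\,d\mu_+=\int V(m,x')\,\ell(m,x')\,dx'+\int_{x_1>m}V\,(A-B).$$
Rearranging,
$$\int_{x_1<m}VA+\int_{x_1>m}VB\ \le\ \int V(m,x')\,\ell(m,x')\,dx'.$$
Since $[\partial_1\ell]_+\le A$ and $[-\partial_1\ell]_+\le B$, this proves (4). For a uniform density take $m=y$. Then (4) gives
$$\big(L_\lambda(y)-L_\lambda(x)\big)+\big(L_\lambda(y)-L_\lambda(z)\big)\le L_\lambda(y),$$
which is (5).

**Sharpness.** Let $p$ be uniform on $[-3/4,3/4]$ and let $q(x)=e^{-\eta|x|}\sum_{|j|\le n}e^{2\pi ijx}$. This kernel satisfies Assumption 1 for $\eta>0$. If $\mathsf K$ is its integral operator on $L^2(p)$, then (8) gives
$$\lambda L_\lambda(z)=q(0)-\big\langle k(z,\cdot),(\mathsf K+\lambda)^{-1}k(z,\cdot)\big\rangle_{L^2(p)}.$$
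As $\eta\to0$, $L_\lambda$ therefore tends to the leverage score of the periodic kernel with $\eta=0$. The space of that kernel consists of the trigonometric polynomials of degree at most $n$.

Letting then $\lambda\to0$, the score tends to $1/\Lambda_n$. Here $\Lambda_n$ is the Christoffel function of these polynomials on $\mathbb R/\mathbb Z$ for the periodized density $\tilde p$, which equals $2/3$ on $(-1/4,1/4)$ and $4/3$ elsewhere. By [14], $(2n+1)\Lambda_n\to\tilde p$ almost everywhere whenever $\log\tilde p$ is integrable.

Choose points of convergence $y\in(-1/4,1/4)$ and $x\in(-3/4,-1/4)$, and put $z=x+1$. In the iterated limit, $L_\lambda(x)/L_\lambda(y)$ and $L_\lambda(z)/L_\lambda(y)$ both tend to $1/2$. So neither (5) nor (4) can be improved. ∎

### B.6 Proof of Proposition 1

For $\nu<1/2$ the kernel is of unimodal Lévy type, and the Claim in Section B.3 applies. In the other cases we may assume, by scaling, that $q(x)=e^{-x^2/2}$ or that $\hat q=(1+\omega^2)^{-\gamma}$ with $\gamma>1$. The function $q(x)e^{|x|/2}$ is then positive, bounded and integrable. For small $t$ it follows that
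$$g_t=\sum_{n\ge1}(-t)^{n-1}q^{*n},\qquad|g_t(x)|\le c\,e^{-|x|/2}.\tag{15}$$

**Step 1.** We find $r_1=r_1(t)>0$ such that $\eta=-g_t(r_1)$ is positive and, as $t\to0$,
$$\eta\to0,\qquad r_1=o(1/t),\qquad\log(1/\eta)=o(1/t).\tag{16}$$

For the Gaussian kernel, $q^{*n}(x)=(2\pi)^{(n-1)/2}n^{-1/2}e^{-x^2/(2n)}$. At $r_1=\sqrt{8\log(1/t)}$, the $n$-th term of (15) carries the power $t^{n-1+4/n}$. The term $n=2$ dominates, and $g_t(r_1)=-\sqrt\pi\,t^3+O(t^{10/3})$.

For the Matérn kernel, consider the Mittag-Leffler function $E(v)=\sum_{n\ge1}(-v)^{n-1}/\Gamma(n\gamma)$. For $v\geq 0$, the sum of the absolute values of its terms is at most $c\exp(2v^{1/\gamma})$. For $s>1$,
$$\int_0^\infty e^{-su}u^{\gamma-1}E(u^\gamma)\,du=\frac1{1+s^\gamma}.$$
The abscissa of convergence of the Laplace transform of a nonnegative function is a singular point of that transform [20, Chapter II]. If $E$ were nonnegative on $(0,\infty)$, the identity would thus hold for all $s>0$, and $1/(1+s^\gamma)$ would be convex. This is false near $0$ since $\gamma>1$. So $E(v_0)<0$ for some $v_0>0$.

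Now insert
$$q^{*n}(x)=\frac1{\Gamma(n\gamma)}\int_0^\infty u^{n\gamma-1}e^{-u-x^2/(4u)}\frac{du}{\sqrt{4\pi u}}$$
into (15), take $r_1=2(v_0/t)^{1/\gamma}$ and substitute $u=r_1w/2$. Laplace's method at $w=1$ gives
$$g_t(r_1)=\frac{(r_1/2)^{\gamma-1/2}}{\sqrt{4\pi}}\int_0^\infty w^{\gamma-3/2}E(v_0w^\gamma)\,e^{-\frac{r_1}2(w+1/w)}dw\ \sim\ c\,E(v_0)\,r_1^{\gamma-1}e^{-r_1}.$$
Since $\gamma>1$, (16) holds.

**Step 2.** Fix $\lambda>0$. As $g_t(0)>0>g_t(r_1)$, the function $g_t$ has a zero $r_0\in(0,r_1)$. Set
$$b=\frac{r_1+r_0}2,\qquad x=\frac{r_1-r_0}2,\qquad R=\frac1{4\lambda t},\qquad U=t\,1_{[-R,R]}+\eta^3\,1_{[-b,b]}.$$
The weight $U$ is even and unimodal. By (15), $b=O(\log(1/\eta))$, so $\int U\le1/\lambda$ for small $t$. By (7) with $V\equiv t$, together with (15) and (16),
$$\sup_y|G_U(x,y)-g_t(x-y)|\le c\,(\eta^3+e^{-R/4})=O(\eta^3).$$
Thus $G_U(x,-b)=-\eta+O(\eta^3)$, while $G_U(x,b)$ and $G_U(x,\pm R)$ are $O(\eta^3)$. Formula (2) gives
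$$\ell_U'(x)=\eta^3\big(G_U(x,b)^2-G_U(x,-b)^2\big)+t\big(G_U(x,R)^2-G_U(x,-R)^2\big)=-\eta^5+O(\eta^6).$$
This is negative for small $t$. Since $x>0$ and $\ell_U$ is even, $-\ell_U$ is not unimodal. Lemma 2 then provides a counterexample with integral exactly $1/\lambda$. ∎

## Appendix C. Additional lemmas

Both lemmas express standard facts from the potential theory of Lévy processes [16, 19]. We prove them in the form we need.

**Lemma 3.** *Under Assumption 1, if $g_t\ge0$ for all $t>0$, then $W\le c(1+\|\omega\|^2)$ and $d=1$. If moreover each $g_t$ is nonincreasing on $[0,\infty)$, the kernel is of unimodal Lévy type.*

**Proof.** Since $\hat g_t$ is bounded and continuous, $\int g_t(x)e^{-\epsilon\|x\|^2}dx\to\hat g_t(0)$ as $\epsilon\to0$. So $g_t$ is integrable. As $t\to\infty$,
$$\int(1-\cos\omega^\top x)\,t^2g_t(x)\,dx=t^2\big(\hat g_t(0)-\hat g_t(\omega)\big)\ \longrightarrow\ \psi(\omega):=W(\omega)-W(0).\tag{17}$$
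From $1-\cos nu\le n^2(1-\cos u)$ we get $\psi(n\omega)\le n^2\psi(\omega)$ for all integers $n\ge1$. As $\psi$ is continuous, $W\le c(1+\|\omega\|^2)$. Integrability of $\hat q=1/W$ then forces $d=1$.

The left side of (17) is the exponent of a symmetric infinitely divisible law. A continuous pointwise limit of such exponents is again one, and the Lévy measures converge vaguely on $\mathbb R\setminus\{0\}$ [16, Theorem 8.7]. A vague limit of measures with nonincreasing densities on $(0,\infty)$ has a nonincreasing density. This gives (3) with $a=W(0)$. ∎

**Lemma 4.** *If the kernel is of unimodal Lévy type, then each $g_t$ is nonnegative and nonincreasing in $|x|$. Moreover $q>0$, and $q(0)q(x+y)\ge q(x)q(y)$ for all $x,y$.*

**Proof.** Symmetric unimodal laws on the line, with an atom at $0$ allowed, are closed under mixtures, weak limits and convolution. The last fact is Wintner's theorem [8, Chapter 1]. If $j$ is replaced by $\min(j,n)$ in (3), then $e^{-s(W-a)}$ is the characteristic function of a centered Gaussian law convolved with a compound Poisson law whose jumps are symmetric and unimodal. That law is therefore symmetric and unimodal, and so is its limit as $n\to\infty$. The first claim follows from $\hat g_t=\int_0^\infty e^{-s(W+t)}ds$ and the continuity of $g_t$.

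By (3) and Parseval's formula,
$$\|f\|_{\mathcal H}^2=a\|f\|_{L^2}^2+b\|f'\|_{L^2}^2+\frac12\int_0^\infty\|f(\cdot+u)-f\|_{L^2}^2\,j(u)\,du,$$
where the second term is absent if $b=0$. Replacing $f$ by $|f|$ therefore does not increase the norm.

On the subspace $\{f(0)=0\}$, evaluation at $x$ is represented by
$$h=q(\cdot-x)-\frac{q(x)}{q(0)}\,q.$$
So $h$ is the unique minimizer of $\|f\|_{\mathcal H}^2-2f(x)$ on this subspace. The function $|h|$ does at least as well, hence $h\ge0$. Evaluating at $-y$ gives $q(0)q(x+y)\ge q(x)q(y)$. Since $q$ is positive near $0$, this inequality makes it positive everywhere. ∎
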